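# Rescheduling Identical Machines Below Factor 2 at Optimal Transition Cost, When the Job Sizes Have a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study makespan reoptimization on identical machines with arbitrary transition costs: placing job $j$ on machine $i$ costs $c_{ij}$. The algorithm of Shmoys and Tardos attains the optimal transition cost with twice the optimal makespan. We show that the factor 2 can be beaten with no loss in cost, provided that the long job sizes have a gap.

Suppose that, for a target makespan $T$, the sizes avoid some subinterval of $[T/2,T]$ of length $gT$, where $g>0$ is fixed. In expected polynomial time we find a schedule of makespan at most $(2-\delta(g))T$ that costs no more than any schedule of makespan at most $T$, or certify that no such schedule exists. The assumption holds whenever the number of distinct sizes above $T/2$ is bounded. The shorter jobs and the costs are unrestricted.

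## 1 Introduction

### 1.1 Reoptimization with Arbitrary Transition Costs

A set of jobs with sizes $p_j>0$ is to be rescheduled on $m$ identical machines after a change in the system. Assigning job $j$ to machine $i$ incurs a transition cost $c_{ij}\ge0$. Following Shachnai, Tamir and Tamir [STT12], an *$(r,\rho)$-reapproximation algorithm* returns a schedule whose makespan is at most $\rho$ times the minimum makespan $C^*$, and whose cost is at most $r$ times that of the cheapest schedule of makespan $C^*$.

Mordechai [M15] gave a $(1,1+\epsilon)$-reapproximation algorithm when every migration has unit cost, and asked about arbitrary transition costs. For these, the thesis records only the $(1,2)$-reapproximation implied by [ST93].

An approximation scheme is impossible unless P = NP. In the *restricted assignment* problem, each job has a set of eligible machines, and deciding whether makespan 2 is attainable is NP-hard even with sizes 1 and 2 [EKS08]. Charging 0 for eligible pairs and 1 for the others rules out every $\rho<3/2$, for any $r$. The remaining question is whether $r=1$ is compatible with some $\rho<2$.

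### 1.2 Related Work

**Without costs.** The 2-approximation of Lenstra, Shmoys and Tardos [LST90] is still the best published polynomial-time constant for restricted assignment (see [X26]). Svensson [S12] showed how to estimate the optimum within a factor below 2. Jansen and Rohwedder [JR20] obtained $11/6+\epsilon$ in quasi-polynomial time.

The closest polynomial-time result is due to Chakrabarty, Khanna and Li [CKL15], who beat 2 for two sizes, $1$ and $\epsilon$. Annamalai [A16] improved their ratio. For general unrelated machines, there is now conditional evidence that 2 is optimal [AB26].

**With costs.** Aggarwal, Motwani and Zhu [AMZ06] gave an approximation scheme when the cost of a migration depends only on the job. For graph balancing, Schwartz and Yeheskel [SY19] obtained makespan ratios below 2 in exchange for a cost ratio above 1.

| Makespan ratio | Cost ratio | Source | Restrictions |
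|---|---|---|---|
| $2$ | $1$ | [ST93] | none |
| $1+\epsilon$ | $1$ | [AMZ06], [M15] | job-dependent or unit migration costs |
| $11/6+\epsilon$ | eligibility only | [JR20] | quasi-polynomial time |
| below $2$ | eligibility only | [CKL15], [A16] | sizes $1$ and $\epsilon$ |
| below $2$ | above $1$ | [SY19] | two eligible machines per job |
| below $2$ | $1$ | This work | a gap in the long sizes; randomized |

### 1.3 Main Results

We also allow $c_{ij}=\infty$, which forbids the pair $(i,j)$.

**Theorem 1.** *Fix a rational $g\in(0,1/2]$. There are a constant $\delta=2^{-O(1/g^3)}$ and a randomized algorithm, running in expected polynomial time, with the following guarantee. The input consists of sizes $p_j$, costs $c_{ij}$, a target $T$, and a number $a\in[1/2,1-g]$ such that no size lies in $(aT,(a+g)T)$. The algorithm either correctly reports that no schedule has makespan at most $T$, or returns a schedule of makespan at most $(2-\delta)T$ that costs no more than any schedule of makespan at most $T$.*

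Both bounds hold in every run. Only the running time is random.

**Corollary 2.** *For every fixed $K$ there is $\delta_K>0$ with the following property. On instances in which at most $K$ distinct sizes exceed half the optimal makespan, there are algorithms with expected polynomial running time that give*

1. *a $(1,2-\delta_K)$-reapproximation on identical machines with arbitrary finite transition costs;*
2. *a $(2-\delta_K)$-approximation for restricted assignment.*

**Overview.** Shmoys–Tardos rounding can approach the factor 2 only on a machine that holds a tiny positive fraction of long jobs. We modify the LP solution so that each such fraction either vanishes or grows substantially. When it grows, the machine sends short jobs elsewhere and gains slack.

The receivers of these jobs may have no slack themselves. We therefore draw the growth factors from a truncated St. Petersburg distribution. Any weighted sum of such factors is unlikely to exceed its mean by much, and the few overloaded receivers can give up their long jobs. A small bias toward cheaper assignments pays for these corrections.

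The LP is in the spirit of [CKL15], which also uses the local lemma. Lemma 5 adapts the argument of Beck and Fiala [BF81], and Lemma 6 builds on the forest clustering idea of Bansal and Sviridenko [BS06].

## 2 Preliminaries

Scale so that $T=1$. We may assume that all $p_j\le1$. A job is *small* if $p_j\le a$ and *large* if $p_j\ge a+g$. We use the constants

$$\gamma=\frac g{24},\quad \kappa=\frac\gamma{20},\quad L=\lceil4/\kappa^3\rceil,\quad \Lambda=\frac{2^L}\gamma,\quad D=\lceil\Lambda^{10}\rceil,\quad \eta=D^{-120}.$$

We prove Theorem 1 with $\delta=\eta$.

For a fractional assignment $x$, the *large share* and the *truncated load* of machine $i$ are

$$h_i=\sum_{j\text{ large}}x_{ij},\qquad \tau_i=a\,h_i+\sum_{j\text{ small}}p_jx_{ij}.$$

**Lemma 3** (after [ST93]). *If all $h_i\le1$, then $x$ can be rounded in polynomial time, without increasing its cost, so that machine $i$ has load at most $\tau_i+1$. If $h_i=0$, its load is at most $\tau_i+a$.*

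*Proof.* On each machine, pack the job fractions into unit slots in non-increasing order of size. This gives a fractional matching of the jobs to the slots. Take an integral matching in its support that covers all jobs and has no greater cost.

Large jobs occur only in first slots. Hence a job in slot $s+1$ has size at most the average of $\min\{p_j,a\}$ over the full slot $s$. The slots after the first therefore contribute at most $\tau_i$. The first contributes at most 1, or at most $a$ if $h_i=0$. ∎

We use two standard probabilistic results.

**Bounded differences** [McD89]. Let $f$ be a function of independent variables, where changing variable $u$ changes $f$ by at most $b_u$. Then $\Pr[|f-\mathbb Ef|>t]\le2\exp(-2t^2/\sum_u b_u^2)$.

**Moser–Tardos** [MT10]. Consider finitely many events determined by independent variables. Suppose that numbers $\pi_E\in(0,1)$ satisfy $\Pr[E]\le\pi_E\prod_{E'}(1-\pi_{E'})$, where $E'$ ranges over the other events sharing a variable with $E$. Sample all variables, and while some event holds, resample its variables. Then $E$ is resampled at most $\pi_E/(1-\pi_E)$ times in expectation.

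## 3 The Algorithm

### 3.1 The Linear Program

For a small job write $x_{ij}=y_{ij}+z_{ij}$, where $z_{ij}$ represents running $j$ on $i$ together with a large job. All variables are nonnegative, and those of forbidden pairs are zero. We minimize $\sum c_{ij}x_{ij}$ subject to $\sum_i x_{ij}=1$ for all $j$, and

$$y_{ij}\le1-h_i,\qquad \sum_{j\text{ small}}p_jy_{ij}\le1-h_i,\qquad \sum_{j\text{ small}}p_jz_{ij}\le(1-a-g)h_i.$$

A schedule of makespan at most 1 has at most one large job per machine, so it satisfies these constraints. From now on, $x,y,z,h,\tau$ refer to an optimal solution. The constraints give $h_i\le1$ and

$$\tau_i\le1-gh_i.\tag{1}$$

Call $i$ a *sender* if $0<h_i\le2\eta/\gamma$ and $\sum_jp_jy_{ij}\ge1-g/4$. For a sender $i$ and a small job $j$, let $\hat q_{ij}=y_{ij}\max\{0,1-z_{ij}/h_i\}$. Then $h_i\hat q_{ij}\le\max\{0,h_i-z_{ij}\}\le1-x_{ij}$, and

$$\sum_jp_j\hat q_{ij}\ge(1-g/4)-(1-a-g)=a+3g/4.$$

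Put $b=a+g/2$. Scaling $\hat q$ down gives numbers $q_{ij}$ with

$$\sum_jp_jq_{ij}=b,\qquad q_{ij}\le x_{ij},\qquad h_iq_{ij}\le(1-g/4)(1-x_{ij}).\tag{2}$$

For $k\ne i$, the *move* $(i,k)$ transfers an amount $q_{ij}x_{kj}/(1-x_{ij})$ of each small job $j$ from $i$ to $k$. Here and below, $0/0=0$. Let $w_{ik}$ be the total size transferred, so that $\sum_kw_{ik}=b\le1$. For non-senders set $w_{ik}=0$.

Given numbers $t_{ik}$, let $x(t)$ be the assignment of the small jobs obtained by applying each move $(i,k)$ with coefficient $t_{ik}-h_i$. Its cost is affine in $t$.

**Lemma 4.** *If all $t_{ik}\in[0,D\eta]$, then $x(t)$ is a fractional assignment of the small jobs that uses no forbidden pair.*

*Proof.* Moves preserve the total of each job and stay in the support of $x$. Moreover,

$$x_{ij}(t)\ge x_{ij}\Big(1-D\eta-\sum_{k\ne i,\ k\text{ a sender}}\frac{h_kq_{kj}}{1-x_{kj}}\Big).$$

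By (2), the terms with $x_{kj}\le1/2$ sum to at most $2D\eta$. There is at most one other term, and it is at most $1-g/4$. Since $3D\eta\le g/4$, we get $x_{ij}(t)\ge0$. ∎

### 3.2 Rounding the Large Shares to a Grid

**Lemma 5.** *In polynomial time one can reassign the large jobs fractionally so that their support is a forest, and each share $h_i$ is rounded up or down to a multiple $h'_i$ of $\eta$. With $t_{ik}=h'_i$, the total cost does not increase, and the new truncated loads satisfy $\tau'_i\le\tau_i+3\eta$.*

*Proof.* Start with $h'=h$, and let $U$ be the set of machines whose share is not yet a multiple of $\eta$. While $U\neq\emptyset$, compute a vertex minimizing the total cost, with $t_{ik}=h'_i$, over assignments of the large jobs that satisfy:

- shares outside $U$ stay fixed;
- each share in $U$ stays between the two multiples of $\eta$ adjacent to $h_i$;
- $\sum_iw_{ik}h'_i=\sum_iw_{ik}h_i$ for every $k$ with $\sum_{i\in U}w_{ik}>2$.

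The previous solution is feasible, so the cost does not increase. There are fewer than $|U|/2$ constraints of the last kind.

Suppose that no share in $U$ reaches the grid. The shares in a component of the support graph have an integer sum, so each component meeting $U$ contains at least two machines of $U$. The vectors on $U$ that sum to zero in every component thus form a space of dimension at least $|U|/2$. Some nonzero vector in this space preserves all constraints of the last kind. A small multiple of it, with either sign, can be added to the shares by changes along alternating paths. This is impossible at a vertex, so $U$ shrinks in each round.

After the constraint for $k$ is dropped, its left side changes by at most $2\eta$. The change in the share and outgoing moves of $k$ affects $\tau_k$ by at most $\eta$ in total. This gives the bound on $\tau'$.

Finally, take a cheapest vertex of the transportation polytope with shares $h'$. Its support is a forest. ∎

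Together with (1), this gives

$$\tau'_i\le1-gh'_i+4\eta.\tag{3}$$

Call machine $i$

- *inner* if $h'_i>1/2$, and *outer* otherwise;
- *low* if $h'_i\le D^{13}\eta$;
- *fragile* if it is a sender and $0<h'_i\le\eta/\gamma$.

Fragile machines are low, and low machines are outer.

### 3.3 Items and Classes

We describe further changes by *items*. An item $v$ has a mass $\mu_v$ and a unit cost $c_v$, which may be negative. Changing its mass to $\mu'_v$ changes the cost by $(\mu'_v-\mu_v)c_v$. Some items are grouped into *classes*, whose total masses must be preserved.

**Leaf items.** Direct each edge of the forest from its job to its machine, and regard its value as a flow. Give each edge that enters an outer machine its own endpoint, and call such an edge a *leaf*.

For each inner machine $i$ with $h'_i<1$, add an auxiliary job. It has an edge of value $1-h'_i$ to $i$ and a leaf of value $h'_i$, both of cost zero. Every job now sends one unit, and every inner machine receives one unit.

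**Lemma 6.** *Let $\beta=D^{-10}$. In polynomial time one can split the value of each leaf into items, define their unit costs, and partition them into classes of mass at least $\beta$, so that the following holds.*

*Let the new masses satisfy $0\le\mu'_v\le2\Lambda\mu_v$ and preserve the mass of each class. Then one can compute a fractional assignment of the large jobs in which each leaf carries the new mass of its items, and each inner machine $i$ has share at most $\min\{1,h'_i+1/D\}$. The cost changes by $\sum_v(\mu'_v-\mu_v)c_v$.*

*Proof.* Call a non-leaf edge *heavy* if its value is at least $D^{-8}$. The heavy edges partition the jobs and inner machines into subtrees, which we call *nodes*. All other edges are *arcs*.

The outflow of a node minus its inflow equals its number of jobs minus its number of machines, and so is an integer. Call a node *thin* if its arcs have total value below $D^{-9}$, and *thick* otherwise. Flow is conserved at thin nodes. We can therefore decompose the flow on the arcs into directed paths that start at a thick node, pass through thin nodes, and end at a leaf or at a thick node. Call a path between thick nodes a *link*.

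Root each tree at a node. The arcs of a thick node, other than the arc to its parent, have total value at least $D^{-9}/2$. Indeed, if inflow equals outflow, they carry at least half of the total. Otherwise they carry at least $1-D^{-8}$.

*Forming the classes.* Each path to a leaf becomes an item, whose mass is the value of the path. The item is located at the first vertex of the path. Process the thick nodes from the top down.

- Suppose that the items in the node have mass at least $\beta$. Order them by a depth-first preorder of their locations. Cut this sequence into consecutive classes with masses in $[\beta,2\beta]$, splitting items where necessary.
- Otherwise, the links joining the node to thick nodes below it have total value at least $D^{-9}/2-\beta\ge D\beta/4$. Split every item among these links in proportion to their values. Relocate the pieces to the lower ends, regardless of the directions of the links.

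A link is used at most once, and it carries items of mass at most $4/D$ times its value. Pieces with the same leaf and location are merged, which keeps the construction polynomial.

*Changing the masses.* Send $\mu'_v-\mu_v$ units of flow from the final location of $v$, back along the links it traversed, and then along its original path to its leaf. For a merged item, divide this flow proportionally among its pieces. The changes in a class sum to zero, so we can balance them inside the node where the class was formed. All jobs and inner machines keep their totals.

Consider an arc whose value is $f_1$ from paths to leaves and $f_2$ from links. It loses at most $f_1+(8\Lambda/D)f_2\le f_1+f_2$, so it stays nonnegative. Its absolute change is at most $2\Lambda(f_1+f_2)$.

Next consider a heavy edge. The items routed across it have mass below $D^{-9}$ in a thin node, and below $\beta$ in a node that passes its items down. In a node that forms classes, the edge separates an interval of the preorder from its complement. At most two classes, of total mass at most $4\beta$, have items on both sides. In each case the edge changes by at most $2\Lambda D^{-9}\le D^{-8}$, so it stays nonnegative.

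In particular, the edge from an auxiliary job to its machine stays nonnegative and changes by at most $2\Lambda D^{-8}\le1/D$. This gives the bound on inner shares.

*Costs.* In a forest we can choose vertex potentials so that the cost of each edge is the potential of its head minus that of its tail. Let $c_v$ be the potential at the end of the leaf of $v$. The change in flow is conserved at all jobs and inner machines, so its cost is $\sum_v(\mu'_v-\mu_v)c_v$. ∎

**Move items.** For each fragile $i$ and each $k$ with $w_{ik}>0$, create an item of mass $\mu_{ik}=w_{ik}h'_i$. Its unit cost is the cost of the move $(i,k)$ divided by $w_{ik}$. Giving it mass $\mu'_{ik}$ means setting $t_{ik}=\mu'_{ik}/w_{ik}$.

Fix a receiver $k$, and let $F_k=\sum_i\mu_{ik}$.

- If $F_k\le\eta/D$, put $H_k=\emptyset$ and form no class.
- Otherwise put $H_k=\{i:\mu_{ik}>F_k/D^{10}\}$. The items $(i,k)$ with $i\notin H_k$ form a class if their total mass is at least $F_k/D$.

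Move items outside the classes are *loose*. Let $G_k$ be the mass of the loose items entering $k$. Since $\sum_k\mu_{ik}<D\eta$ for every $i$, we have:

- **(P1)** $G_k\le D^{11}\eta$, because $G_k>0$ requires $F_k\le\eta/D$ or $H_k\ne\emptyset$.
- **(P2)** If $F_k>\eta/D$, the loose items $(i,k)$ with $i\notin H_k$ have mass at most $G_k/D$.
- **(P3)** $|H_k|\le D^{10}$, and each machine lies in fewer than $D^{12}$ of the sets $H_k$.

### 3.4 The Random Step

Define independent variables $\xi_i$ of mean 1.

- If $i$ is fragile, $\xi_i$ takes each value $s\in\{2/\gamma,4/\gamma,\dots,2^L/\gamma\}$ with probability $1/(sL)$, and is 0 otherwise.
- If $i$ is low but not fragile, $\xi_i=0$ with probability $\gamma$, and $\xi_i=1/(1-\gamma)$ otherwise.
- If $i$ is not low, $\xi_i=1$.

A low machine $k$ is *hit* if $\sum_{i\in H_k}\mu_{ik}\xi_i>(1+\kappa)G_k$. Put $\lambda_k=0$ if $k$ is hit, and $\lambda_k=\xi_k$ otherwise.

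The *multiplier* $X_v$ of an item is $\lambda_i$ for a leaf item of machine $i$, and $\xi_i$ for a move item $(i,k)$. For an item of an auxiliary leaf it is 1.

For a class $A$, let $\bar c_A$ be its mean unit cost, weighted by mass. Multiply the masses of the items with $c_v<\bar c_A$ by $1+\gamma$, and the others by $1-\gamma$. Then divide by the common factor $\zeta_A\in[1-\gamma,1+\gamma]$ that restores the total. Call the resulting masses $\tilde\mu_v$, and set

$$Z_A=\frac{\sum_{v\in A}\tilde\mu_vX_v}{\sum_{v\in A}\tilde\mu_v},\qquad \mu'_v=\frac{\tilde\mu_vX_v}{Z_A}.\tag{4}$$

This preserves the mass of $A$. For a loose item $v=(i,k)$, set

$$\mu'_v=(1-3\gamma)\xi_i\mu_v+\begin{cases}\mu_v/\gamma&\text{if }c_v<0\text{, and either }k\text{ is not low or }\xi_k=0,\\0&\text{otherwise.}\end{cases}\tag{5}$$

**Algorithm $\mathcal A_{TC}$**

1. Solve the LP. If it is infeasible, report that no schedule has makespan at most $T$.
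2. Apply Lemma 5, and construct the items and classes.
3. Use Lemma 8 below to draw $\xi$ with $|Z_A-1|\le2\kappa$ for every class $A$.
4. Compute the masses (4) and (5). If they increase the cost, discard them and return to Step 3.
5. Round the resulting fractional assignment by Lemma 3.

## 4 Analysis

We first justify Step 3, and then bound the loads and the cost.

**Lemma 7.** *Under the independent distribution, $1-\kappa\le\mathbb EX_v\le1$ for every item $v$.*

*Proof.* Since $k\notin H_k$, the event that $k$ is hit is independent of $\xi_k$. It suffices to bound its probability by $\kappa$.

Assume that $H_k\ne\emptyset$, and put $\alpha_i=\mu_{ik}/G_k$ for $i\in H_k$, so that $\sum_i\alpha_i\le1$. Summing geometric series gives, for every $t>0$,

$$\Pr[\xi_i>t]\le\frac2{tL},\qquad \mathbb E\big[\xi_i^2\,\mathbf 1_{\xi_i\le t}\big]\le\frac{2t}L.$$

Take $t=1/\alpha_i$. The probability that some $\alpha_i\xi_i$ exceeds 1 is at most $2/L$. If such terms are replaced by zero, the sum $\sum_i\alpha_i\xi_i$ has mean at most 1 and variance at most $2/L$. By Chebyshev's inequality, $k$ is hit with probability at most $2/L+2/(L\kappa^2)\le\kappa$. ∎

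**Lemma 8.** *In expected polynomial time one can draw $\xi$ so that $|Z_A-1|\le2\kappa$ always holds for every class $A$, and*

- *$1-2\kappa\le\mathbb EX_v\le1+\kappa$ for every item $v$;*
- *$\Pr[\xi_k=0]\ge\gamma/2$ for every low machine $k$.*

*Proof.* Combine the items of a class that have the same random multiplier, and omit constant multipliers. This gives

$$Z_A-1=\sum_i\omega_i(X_i-1),\qquad \sum_i\omega_i\le1.$$

For a move class, $X_i=\xi_i$ and $\omega_i\le2D^{-9}$, and we put $d=1$. For a leaf class, $X_i=\lambda_i$ and $\omega_i\le2D^{13}\eta/\beta=2D^{-97}$, and we put $d=D^{12}$. In both cases

$$\omega_i\le\max\{d,D\}^{-8}.$$

By (P3), each term depends on at most $d$ variables, and each variable affects at most $d$ terms of the class.

Leaf classes have mass at least $D^{-10}$, and move classes have mass at least $\eta/D^2$. Hence, over all classes, the terms depending on a given $\xi_u$ have total weight at most $D^{12}\cdot2D^{10}+2D^3\le D^{23}$.

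*Bad events.* A term has *scale* $s$ if its weight lies in $[2^{-s},2^{1-s})$. Then $2^s\ge\max\{d,D\}^8$. In each class, group the terms of scale $s$ into as many blocks of $n_s=\lceil2^{s/2}\rceil$ terms as possible. The remaining terms have total weight at most $\sum_s2^{1-s/2}\le7D^{-4}$. They contribute at most $7\Lambda D^{-4}\le\kappa/2$ to $|Z_A-1|$.

Call a block *bad* if its sum $\sum\omega_i(X_i-1)$ exceeds $3\kappa/2$ times its weight in absolute value. If no block is bad, then $|Z_A-1|\le2\kappa$ for all $A$.

By Lemma 7, the sum of a bad block deviates from its mean by more than $\kappa n_s2^{-s}/2$. If $\xi_u$ affects $d_u$ terms of the block, changing it changes the sum by at most $\Lambda2^{1-s}d_u$. Also $\sum_ud_u^2\le d^2n_s$. Thus the event $E$ that the block is bad satisfies

$$\Pr[E]\le2\exp\Big(-\frac{\kappa^2n_s}{8\Lambda^2d^2}\Big)\le\pi_E^2,\qquad\text{where }\ \pi_E=\exp\Big(-\frac{n_s}{Dd^2}\Big)\le\exp(-2^{s/8}).$$

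*The local lemma.* At most $D^{23}2^s$ blocks of scale $s$ depend on $\xi_u$. Therefore

$$\sum_{E\text{ depending on }\xi_u}\pi_E\le D^{23}\sum_{s:\,2^s\ge D^8}2^s\exp(-2^{s/8})\le D^{-41}.$$

An event $E$ depends on at most $dn_s$ variables. The product of $1-\pi_{E'}$ over its neighbors is thus at least $\exp(-2dn_sD^{-41})$. This is at least $\pi_E$, because $2Dd^3\le D^{41}$. So the Moser–Tardos theorem applies. It uses at most $m$ resamplings in expectation, and a given variable is ever resampled with probability at most $D^{-40}$.

A multiplier therefore differs from its initial value with probability at most $D^{-28}$, and its mean changes by at most $\Lambda D^{-28}\le\kappa$. Similarly, $\Pr[\xi_k=0]\ge\gamma-D^{-40}\ge\gamma/2$ for every low $k$. ∎

For every outcome of Lemma 8, equation (4) gives

$$(1-3\gamma)X_v\mu_v\le\mu'_v\le(1+3\gamma)X_v\mu_v\tag{6}$$

for all items in classes. The lower bound also holds for loose items, and all items satisfy $\mu'_v\le2\Lambda\mu_v$. In particular, $t_{ik}\le D\eta$ for all moves. Lemmas 4 and 6 therefore give a fractional assignment of all jobs. Denote its shares and truncated loads by $h''$ and $\tau''$.

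**Lemma 9.** *For every outcome of Lemma 8 and every machine $i$, we have $h''_i\le1$. If $h''_i>0$, then $\tau''_i\le1-\eta$. If $h''_i=0$, then $\tau''_i\le1+g/2$.*

*Proof.* For inner machines, $h''_i\le1$ by Lemma 6. For outer machines, (6) gives $h''_i\le(1+3\gamma)\lambda_ih'_i$. This is at most $D\eta$ if $i$ is fragile, and at most $(1+5\gamma)h'_i<1$ otherwise.

Let $I_i$ and $O_i$ be the changes in the total mass of the move items entering and leaving $i$. Then

$$\tau''_i=\tau'_i+a(h''_i-h'_i)+I_i-O_i.\tag{7}$$

We have $O_i=0$ unless $i$ is fragile, and always $O_i\ge-D\eta$. A class contributes nothing to $I_i$, so (P1) gives $I_i\le2\Lambda G_i\le D^{12}\eta$.

If $i$ is low and $\lambda_i>0$, we have the stronger bound $I_i\le\eta$. Indeed, the second term of (5) vanishes for the items entering $i$. If $F_i\le\eta/D$, then $I_i\le\Lambda F_i\le\eta$. Otherwise, since $i$ is not hit, (P2) bounds the new loose mass by

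$$(1-3\gamma)(1+\kappa+\Lambda/D)G_i\le G_i,$$

and so $I_i\le0$.

If $h''_i=0$, then (3) and (7) give $\tau''_i\le1+(4+D+D^{12})\eta\le1+g/2$. Now suppose that $h''_i>0$. Then $h'_i\ge\eta$ and $\lambda_i=\xi_i>0$. There are four cases.

*Case 1: $i$ is fragile.* Here $O_i\ge b((1-3\gamma)\xi_i-1)h'_i$. Using $b-a=g/2=12\gamma$, $a+b\le2$ and $\xi_i\ge2/\gamma$, we get

$$\tau''_i\le1+5\eta-gh'_i+(b-a)h'_i-\big(b-a-3\gamma(a+b)\big)\xi_ih'_i\le1+5\eta-6\gamma\xi_ih'_i\le1-\eta.$$

*Case 2: $i$ is not fragile and $h'_i\le\eta/\gamma$.* Then $0<h_i\le2\eta/\gamma$, but $i$ is not a sender. Hence $\sum_jp_jy_{ij}<1-g/4$, and $\tau_i\le1-g/4+h_i$. Lemma 5 and (7) add at most $3\eta+5\gamma h'_i+\eta\le9\eta$. So $\tau''_i\le1-\eta$.

*Case 3: $i$ is outer and $h'_i>\eta/\gamma$.* Then

$$\tau''_i\le1+4\eta-(g-5\gamma)h'_i+I_i=1+4\eta-19\gamma h'_i+I_i.$$

If $i$ is low, use $I_i\le\eta$. Otherwise use $h'_i>D^{13}\eta$ and $I_i\le D^{12}\eta$. Either way, $\tau''_i\le1-\eta$.

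*Case 4: $i$ is inner.* By Lemma 6, $\tau''_i\le1+4\eta-g/2+1/D+D^{12}\eta\le1-\eta$. ∎

**Lemma 10.** *With probability at least $\gamma/(4\Lambda)$, the new masses do not increase the cost.*

*Proof.* For a class $A$, put $V_A=\sum_{v\in A}\mu_v|c_v-\bar c_A|$. Since the mass of $A$ is preserved, its cost changes by

$$\Delta_A=\sum_{v\in A}\mu'_v(c_v-\bar c_A)\ge-2\Lambda V_A.$$

By the definition of $\tilde\mu$,

$$\sum_{v\in A}\tilde\mu_v(c_v-\bar c_A)=-\gamma V_A/\zeta_A.$$

Lemma 8 gives $|\mathbb E[X_v/Z_A]-1|\le4\kappa$. Consequently,

$$\mathbb E\Delta_A\le\frac{-\gamma+4\kappa(1+\gamma)}{\zeta_A}\,V_A\le-\frac\gamma2V_A.$$

For a loose item, put $V_v=\mu_v|c_v|$. If $c_v\ge0$, then (5) and Lemma 8 give

$$\mathbb E\mu'_v\le(1-3\gamma)(1+\kappa)\mu_v\le(1-\gamma)\mu_v.$$

If $c_v<0$, they give

$$\mathbb E\mu'_v\ge\big((1-3\gamma)(1-2\kappa)+\tfrac12\big)\mu_v\ge(1+\gamma)\mu_v.$$

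In both cases, the change in cost has mean at most $-\gamma V_v$ and is never below $-2\Lambda V_v$.

Let $V$ be the sum of all $V_A$ and $V_v$, and let $\Delta$ be the total change in cost. If $V=0$, then $\Delta=0$. Otherwise,

$$-2\Lambda V\Pr[\Delta<0]\le\mathbb E\Delta\le-\gamma V/2,$$

which proves the lemma. ∎

**Proof of Theorem 1.** Every schedule of makespan at most 1 is feasible for the LP. Step 2, the accepted run of Step 4, and Step 5 do not increase the cost. This proves the cost bound.

By Lemmas 3 and 9, a machine with $h''_i>0$ ends with load at most $2-\eta$. Every other machine ends with load at most $1+g/2+a\le2-g/2$.

By Lemma 10, Step 3 runs at most $4\Lambda/\gamma$ times in expectation, so the expected running time is polynomial. Finally, $\eta=2^{-O(1/g^3)}$. ∎

**Proof of Corollary 2.** Let $g=1/(2K+2)$, and take $\delta$ from Theorem 1. If $T$ is at least the optimal makespan, the sizes divide $[T/2,T]$ into at most $K+1$ intervals. One of them has length at least $gT$, so Theorem 1 applies.

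For the first statement, use the approximation scheme of Hochbaum and Shmoys [HS87] to find $T\in[C^*,(1+\delta/4)C^*]$. The output costs no more than any optimal schedule. Its makespan is at most $(2-\delta)(1+\delta/4)C^*\le(2-\delta/2)C^*$.

For the second statement, use costs $0$ and $\infty$, and scale the sizes to integers. Search over integer targets by bisection, treating a target without a gap as a failure. Every target at or above the optimum succeeds, so the search ends at a successful target that is at most the optimum. ∎

## 5 Conclusions and Future Work

On identical machines, a gap in the long job sizes suffices to beat the factor 2 without any increase in transition cost, whatever the cost matrix.

**Removing the gap.** We have not proved the result for unrestricted sizes. The proof uses the gap to make the volume that a machine can send away exceed the truncated size of the large jobs it takes on.

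**The ratio.** Our $\delta$ is very small. The best makespan ratio attainable at optimal cost remains open even for two sizes, where it lies in $[3/2,2)$ unless NP has randomized polynomial-time algorithms.

## References

- [A16] C. Annamalai. Lazy local search meets machine scheduling. arXiv:1611.07371, 2016.
- [AB26] Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.
- [AMZ06] G. Aggarwal, R. Motwani and A. Zhu. The load rebalancing problem. *J. Algorithms* 60, 2006.
- [BF81] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.
- [BS06] N. Bansal and M. Sviridenko. The Santa Claus problem. STOC, 2006.
- [CKL15] D. Chakrabarty, S. Khanna and S. Li. On $(1,\epsilon)$-restricted assignment makespan minimization. SODA, 2015.
- [EKS08] T. Ebenlendr, M. Krčál and J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. SODA, 2008.
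- [HS87] D. S. Hochbaum and D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *J. ACM* 34, 1987.
- [JR20] K. Jansen and L. Rohwedder. A quasi-polynomial approximation for the restricted assignment problem. *SIAM J. Comput.* 49, 2020.
- [LST90] J. K. Lenstra, D. B. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* 46, 1990.
- [M15] Y. Mordechai. *Optimization and Reoptimization in Scheduling Problems.* M.Sc. thesis, Technion. arXiv:1509.01630, 2015.
- [McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- [MT10] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM* 57, 2010.
- [S12] O. Svensson. Santa Claus schedules jobs on unrelated machines. *SIAM J. Comput.* 41, 2012.
- [ST93] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming* 62, 1993.
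- [STT12] H. Shachnai, G. Tamir and T. Tamir. A theory and algorithms for combinatorial reoptimization. LATIN, 2012.
- [SY19] R. Schwartz and R. Yeheskel. Graph balancing with orientation costs. ESA, 2019.
- [X26] M. Xefteris. From estimates to schedules: learning-augmented restricted assignment. arXiv:2606.08377, 2026.
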